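# Sharp Uniform Jackknife Consistency and Simultaneous Inference for Two-Scale Distributional Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

The jackknife is known to be ratio-consistent for the variance of the two-scale distributional nearest neighbor (TDNN) estimator at a fixed point when the larger subsampling scale satisfies $s=o(n)$. Under sub-Gaussian errors, we show that the relative error of the delete-$d$ jackknife is at most a constant times $\sqrt{ks\log n/n}+s/(n-d)$. The bound holds simultaneously over all points of $\mathbb R^k$, all admissible scales and all deletion sizes, and it needs no smoothness. In fixed dimension both terms are sharp. We then construct asymptotically exact confidence bands over a continuum, for regression functions and conditional average treatment effects, with an explicit critical value. The symmetric band is valid when $s\log^3n=o(n)$ and undercovers at that threshold if the errors are skewed. A jackknife skewness correction extends validity to $s\log^2n=o(n)$.

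## 1 Introduction

The TDNN estimator of Demirkaya et al. (2024) is a U-statistic whose order $s$ grows with the sample size $n$. Those authors prove consistency of its jackknife variance estimator for $s=o(n^{1/3})$. Building on Peng, Mentch, and Stefanski (2021), Juergens (2024, Theorems 4.3 and 4.4) extends this to $s=o(n)$ and states the result for the delete-$d$ jackknife with $d=o(n)$. Juergens (2025) treats general Hájek-dominated U-statistics under $sd=o(n)$, and Juergens (2026) adds estimated nuisance functions. All of these results concern a single point.

For simultaneous inference at $p$ points, Ritzwoller and Syrgkanis (2024) give a Gaussian approximation under $s\log^5(pn)=o(n)$. For sums of independent vectors, recent Gaussian approximations lower the logarithmic exponent to as little as three (Chernozhukov et al., 2026; arXiv:2612.11551).

This paper makes three contributions.

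1. At a fixed point, the delete-$d$ jackknife is consistent if and only if $s=o(n-d)$. The key step is a deterministic inequality that holds for every complete U-statistic.
2. Our main result, Theorem 4.3, makes jackknife consistency uniform over $\mathbb R^k$, the scales and $d$, with a rate that is sharp in fixed dimension.
3. We obtain exact bands over a continuum under $s\log^2n=o(n)$. We also compute the limiting coverage of the uncorrected band at its threshold $s\log^3n\asymp n$.

Several ideas are borrowed. The deterministic inequality rests on the finite-population Hoeffding decomposition (Bloznelis and Götze, 2001). Extreme-value calibration of bands goes back to Bickel and Rosenblatt (1973), and Bjerve, Doksum, and Yandell (1985) use it for univariate moving averages. Our critical value has the form of the leading term in the tube formula of Sun and Loader (1994). The role of $\log^3n$ is familiar from histograms (Freedman and Diaconis, 1981). The correction combines the Edgeworth inversion of Hall (1983) with the jackknife skewness estimate of Efron (1987). Its analysis uses the sojourn method of Berman (1992), a change of measure as in Siegmund and Yakir (2000), and the linearization of self-normalized sums in Jing, Shao, and Wang (2003).

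Sections 2 and 3 describe the models and estimators. Section 4 treats variance estimation and Section 5 treats bands. All proofs are in the appendices.

### 1.1 Notation

Write $[n]=\{1,\dots,n\}$, $N=n/s$ and $L=\log n$. The Euclidean, $\ell^p$ and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_p$ and $\|\cdot\|_F$. The standard normal upper tail is $\bar\Phi$, and $\upsilon_k$ is the volume of the unit ball in $\mathbb R^k$. Positive constants $c,C$ may change from line to line. Probabilities are outer probabilities where necessary.

## 2 Setup

The variance results need only the following model.

**Assumption 1 (Regression Model).** *The pairs $(X_i,Y_i)$, $i\in[n]$, are i.i.d. with $Y=\mu(X)+\varepsilon$ and $\mathbb E[\varepsilon\mid X]=0$. The covariate $X\in\mathbb R^k$ has law $\varphi$ with Lebesgue density $f$. Let $\sigma^2(x)=\operatorname{Var}(\varepsilon\mid X=x)$. For a constant $M$, we have $|\mu|\le M$, $\sigma\ge1/M$ and*
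$$\mathbb E[\exp(\varepsilon^2/M^2)\mid X]\le2.\tag{2.1}$$

Condition (2.1) is stronger than the moment conditions of the earlier pointwise results, and we relax it in our own pointwise theorem. It covers the bounded errors used for simultaneous inference in Juergens (2024, Assumption 8). Bands also need some local regularity.

**Assumption 2 (Region of Interest).** *The law of the data is fixed. The set $\mathcal A\subset\mathbb R^k$ is compact, has positive volume, and its boundary has volume zero. On an open set $\mathcal O\supset\mathcal A$, the density $f$ is positive and $f,\mu,\sigma$ are Hölder continuous with some positive exponent.*

**Assumption 3 (Treatment Effect Model).** *The triples $(X_i,W_i,Y_i)$ are i.i.d. with $W\in\{0,1\}$, $Y=\mu_W(X)+\varepsilon$ and $\varepsilon\perp\!\!\!\perp W\mid X$. The propensity $\pi(x)=P(W=1\mid X=x)$ is bounded away from $0$ and $1$. Assumptions 1 and 2 hold for $(X,\mu_w(X)+\varepsilon)$, $w=0,1$, and $f,\mu_0,\mu_1,\pi\in C^4(\mathcal O)$.*

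In this model the conditional average treatment effect (CATE) is $\tau=\mu_1-\mu_0$.

## 3 The Two-Scale Distributional Nearest Neighbor Estimator

### 3.1 Nonparametric Regression

Order the observations by distance from $x$, breaking ties by index, and write $(X_{(j)},Y_{(j)})$ for the $j$th. The DNN estimator averages the nearest neighbor's response over all subsamples of size $s$. By Steele (2009), it equals
$$\tilde\mu_s(x)=\sum_{j=1}^nw_{n,s}(j)Y_{(j)},\qquad w_{n,s}(j)=\binom{n-j}{s-1}\Big/\binom ns,$$
with zero weights for $j>n-s+1$.

Fix $\mathfrak c\in(0,1/2)$. Call the scales $(s_1,s)$ *admissible* if $s_1\ge4$, $s\le n/2$ and $\rho:=s_1/s\in[\mathfrak c,1-\mathfrak c]$. Scales are admissible throughout. We study
$$\hat\mu(x)=\frac{\tilde\mu_s(x)-q\,\tilde\mu_{s_1}(x)}{1-q},\qquad\omega^2(x)=\operatorname{Var}\hat\mu(x).\tag{3.1}$$
Here $q=\rho^{2/k}$ gives TDNN and $q=0$ gives DNN. Both choices are allowed unless stated otherwise.

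### 3.2 Heterogeneous Treatment Effects

We use the cross-fitted estimator of Juergens (2024, Definition 1), which follows Chernozhukov et al. (2018), but give the first stage its own scale.

**Definition 1 (Cross-Fitted CATE Estimator).** *Split $[n]$ into a fixed number, at least two, of nearly equal folds. Outside each fold, estimate $\mu_0,\mu_1,\pi$ by DNN with scale $\lceil n^{k/(k+4)}\rceil$, and clip $\hat\pi$ to $[1/n,1-1/n]$. For $i$ in the fold, evaluate these estimates at $X_i$ and set*
$$\hat\Psi_i=\hat\mu_1-\hat\mu_0+\Big(\frac{W_i}{\hat\pi}-\frac{1-W_i}{1-\hat\pi}\Big)(Y_i-\hat\mu_{W_i}).$$
*The estimator $\hat\tau$ is TDNN applied to the pairs $(X_i,\hat\Psi_i)$.*

## 4 Jackknife Variance Estimation for the TDNN Estimator

Let $U_S$ denote a statistic computed from the observations in $S\subset[n]$. The delete-$d$ jackknife (Shao and Wu, 1989) is
$$J_d=\frac{n-d}{d}\binom nd^{-1}\sum_{|S|=n-d}(U_S-U_{[n]})^2,\qquad1\le d\le n-s.\tag{4.1}$$
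We write $J_d(x)$ when the statistic is $\hat\mu(x)$.

### 4.1 The Range of Deletion Sizes

**Theorem 4.1 (Comparison of Deletion Sizes).** *Let $2\le s<n$ and let $\psi$ be any real function on the $s$-subsets of $[n]$. Let $U_S$ be the average of $\psi$ over the $s$-subsets of $S$. Then*
$$J_1\le J_2\le\dots\le J_{n-s}\qquad\text{and}\qquad J_d-J_1\le\frac{s}{n-d}J_{n-s}.$$

Consider a complete U-statistic $U$ with kernel variance $\zeta_s$ and first-projection variance $\zeta_1$. Since $\mathbb EJ_{n-s}\le s\zeta_s/(n-s)$ and $\operatorname{Var}U\ge s^2\zeta_1/n$, the theorem gives
$$\frac{\mathbb E|J_d-J_1|}{\operatorname{Var}U}\le\frac{n}{n-s}\cdot\frac{\zeta_s}{(n-d)\zeta_1}.$$
The hypotheses of Juergens (2025, Theorem 3.3) imply $s=o(n)$, $\zeta_s/(n\zeta_1)\to0$ and consistency of $J_1$. Its restriction $sd=o(n)$ can therefore be replaced by $\limsup d/n<1$. For TDNN we obtain the exact range.

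**Theorem 4.2 (Pointwise Consistency).** *Let Assumption 1 hold, with (2.1) weakened to*
$$\lim_{u\to\infty}\sup_z\mathbb E[\varepsilon^2\mathbb 1(|\varepsilon|>u)\mid X=z]=0.$$
*For every $x$, we have $J_d(x)/\omega^2(x)\to_p1$ if and only if $s=o(n-d)$.*

### 4.2 Uniform Consistency

**Theorem 4.3 (Uniform Jackknife Consistency).** *Under Assumption 1 there is a constant $C$, depending only on $M$ and $\mathfrak c$, such that with probability at least $1-n^{-2}$,*
$$\sup_{x\in\mathbb R^k}\Big|\frac{J_d(x)}{\omega^2(x)}-1\Big|\le C\Big(\sqrt{\frac{ks\log n}{n}}+\frac{s}{n-d}\Big)\tag{4.2}$$
*simultaneously for all admissible scales with $ks\log n\le n$ and all $1\le d\le n-s$.*

The theorem allows unbounded support, boundary points, discontinuous $\mu$ and $\sigma$, and growing dimension. The second term in (4.2) is the exact order of the relative bias, for every law in the model and every $x$ (Lemma A.2). The first term is also needed.

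**Theorem 4.4 (Sharpness).** *Fix $k$. Let $X$ be uniform on $[0,1]^k$ and let $Y$ be standard normal and independent of $X$. If $\sqrt n\le s=o(n)$, then with probability tending to one,*
$$\sup_{x\in[0,1]^k}\ \min_d\ \frac{J_d(x)}{\omega^2(x)}-1\ge c\sqrt{\frac{s\log n}{n}}.$$
*In this model, the left side of (4.2) tends to zero in probability if and only if $s\log n=o(n)$ and $s=o(n-d)$.*

## 5 Uniform Inference for the TDNN Estimator

Define the following constants, which depend only on $k$, $\rho$ and $q$:
$$g(z)=e^{-z}-q\rho e^{-\rho z},\qquad I_p=\int_0^\infty g(z)^p\,dz,\qquad\lambda=\frac{k}{I_2}\int_0^\infty z^{2-2/k}g'(z)^2\,dz.$$
Let $\hat\varphi(\mathcal A)$ be the fraction of covariates in $\mathcal A$. Let $\Delta_i(x)$ be $\hat\mu(x)$ minus its value without observation $i$. These $n$ differences can be computed from one sort and two cumulative sums (Lemma A.1).

**Definition 2 (Jackknife Bands).** *For $\alpha\in(0,1)$, let $\hat t$ be the largest solution of*
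$$2s\,\hat\varphi(\mathcal A)\,\frac{(\lambda/2)^{k/2}}{\Gamma(1+k/2)}\,t^k\,\bar\Phi(t)=-\log(1-\alpha),\tag{5.1}$$
*and let $\hat t=0$ if there is none. Put $\hat\omega=\sqrt{J_d}$ and $\hat\kappa=\sum_i\Delta_i^3/(\sum_i\Delta_i^2)^{3/2}$. The symmetric and corrected bands are*
$$\mathcal C_0(x)=\big[\hat\mu(x)\pm\hat t\,\hat\omega(x)\big],\qquad\mathcal C_1(x)=\mathcal C_0(x)+\tfrac13\hat t^{\,2}\,\hat\kappa(x)\,\hat\omega(x).$$

The design enters the critical value only through $\hat\varphi(\mathcal A)$. We say that a band *covers* a function if it contains the function's value at every $x\in\mathcal A$. Write $\gamma(x)=\mathbb E[\varepsilon^3\mid X=x]/\sigma^3(x)$.

**Theorem 5.1 (Bands in Nonparametric Regression).** *Let Assumptions 1 and 2 hold. Suppose $s\ge n^a$ for some $a>0$ and $s\log n=o(n-d)$.*

1. *If $s\log^2n=o(n)$, then $\mathcal C_1$ covers $\mathbb E\hat\mu$ with probability tending to $1-\alpha$.*
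2. *If $s\log^3n=o(n)$, the same holds for $\mathcal C_0$. If $s\log^3n=O(n)$ and $\gamma$ is continuous on $\mathcal O$, then $\mathcal C_0$ covers $\mathbb E\hat\mu$ with probability $(1-\alpha)^{\Theta_n}+o(1)$, where*
$$\Theta_n=\mathbb E\big[\cosh(\theta_n\gamma(X))\mid X\in\mathcal A\big],\qquad\theta_n=\frac{I_3}{3I_2^{3/2}}\sqrt{\frac{8s\log^3s}{n}}.$$
3. *Both statements hold with $\mu$ in place of $\mathbb E\hat\mu$ if $\sup_{\mathcal A}|\mathbb E\hat\mu-\mu|=o((NL)^{-1/2})$. For TDNN with $f,\mu\in C^4(\mathcal O)$, it suffices that*
$$s\big/(n\log n)^{\max\{k/(k+8),\,1/7\}}\to\infty.\tag{5.2}$$

Since $g(z)\ge e^{-z}-\rho e^{-\rho z}$, integration gives
$$I_3\ge\frac{2(1-\rho^2)(1-\rho)^2}{3(2+\rho)(1+2\rho)}>0.$$
Thus, in the setting of part 2, $\mathcal C_0$ undercovers whenever $s\log^3n\asymp n$ and $\gamma$ is nonzero somewhere in the interior of $\mathcal A$.

**Theorem 5.2 (Bands for Heterogeneous Treatment Effects).** *Let Assumption 3 and (5.2) hold, with $s\log^2n=o(n)$ and $s\log n=o(n-d)$. Compute $\mathcal C_1$ from the pairs $(X_i,\hat\Psi_i)$ of Definition 1, holding the scores fixed in all deletions. Then $\mathcal C_1$ covers $\tau$ with probability tending to $1-\alpha$.*

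## 6 Conclusion

The delete-$d$ jackknife for TDNN is pointwise consistent exactly when $s=o(n-d)$. In fixed dimension, uniformity over all points adds the condition $s\log n=o(n)$, which cannot be weakened in general. Exact bands are available when $s\log^2n=o(n)$.

We do not show that this last exponent is optimal. We also give no rate for the coverage error, and extreme-value calibration can converge slowly.

## A The TDNN Estimator as a U-Statistic

### A.1 Comparison of Deletion Sizes

*Proof of Theorem 4.1.* Let $\mathcal H_r$ be the space of functions on $r$-subsets of $[n]$ that sum to zero, with the counting inner product. Thus $\mathcal H_0=\{0\}$. Define $P_r:\mathcal H_r\to\mathcal H_{r+1}$ by $(P_r\phi)(B)=\sum_{A\subset B}\phi(A)$. Comparing matrix entries gives the standard identity
$$P_r^*P_r=P_{r-1}P_{r-1}^*+(n-2r)I.$$
By induction, every eigenvalue of $P_r^*P_r$ has the form
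$$\beta_{r,j}=(r-j+1)(n-r-j),\qquad1\le j\le r.$$
The identity also shows that $P_r$ maps an eigenvector for $\beta_{r,j}$ either to zero or to an eigenvector of $P_{r+1}^*P_{r+1}$ for $\beta_{r+1,j}$. Orthogonal eigenvectors have orthogonal images.

Let $\phi_r(S)=U_S-U_{[n]}$ for $|S|=r\ge s$. Then
$$\phi_{r+1}=\frac{P_r\phi_r}{r+1},\qquad J_{n-r}=\frac r{n-r}\binom nr^{-1}\|\phi_r\|^2.$$
Expand $\phi_s$ in an orthogonal eigenbasis. When $r$ increases by one, a nonzero contribution of type $j$ to $J_{n-r}$ is multiplied by $\beta_{r,j}/\{r(n-r-1)\}$. This factor equals one for $j=1$ and lies in $[0,(r-1)/r]$ for $j\ge2$, which proves monotonicity.

The contributions with $j=1$ do not depend on $d$. By telescoping, the others sum to at most $\frac{s-1}{n-d-1}J_{n-s}\le\frac s{n-d}J_{n-s}$. ■

### A.2 Weights and Moments

From now on we drop the factor $(1-q)^{-1}$ in (3.1), since it cancels from all variance ratios and studentized statistics. Put $v_j=w_{n,s}(j)-qw_{n,s_1}(j)$. If $y$ is the vector of ordered responses, the estimator is $\sum_jv_jy_j$. The jackknife $J_d(y)$ and the vector of differences $\Delta(y)$, listed by rank, also depend only on $y$.

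**Lemma A.1 (Weights).** *There is $c_0>0$ such that the following hold with $\bar v_j=N^{-1}e^{-c_0j/N}$ and constants depending only on $\mathfrak c$.*

*(a) $|v_j|+N|v_j-v_{j+1}|\le C\bar v_j$, and $v_j\ge c/N$ for $j\le1+cN$.*

*(b) $\sqrt{J_d(\cdot)}$ is a seminorm that vanishes on constants, and $J_d(y)\le CN^{-1}\sum_j\bar v_jy_j^2$.*

*(c) $\Delta(y)=(\mathsf D-\mathsf E)y$, where $\mathsf D=\operatorname{diag}(v)$ and*
$$(\mathsf Ey)_i=\sum_{j<i}v_j^-y_j+\sum_{j>i}v_j^+y_j.$$
*The sequences $nv^-$ and $Nv^+$ satisfy the upper bound in (a).*

*(d) $\frac n{n-1}J_1(y)=\|\Delta(y)\|^2=y^\top(\mathsf D^2+\mathsf F)y$, where $\|\mathsf E\|_F^2+\|\mathsf F\|_F+\sum_j|\mathsf F_{jj}|\le CN^{-2}$.*

*Proof.* For $j\le n-s+1$,
$$w_{n,s}(j)=\frac sn\prod_{l<j}\Big(1-\frac{s-1}{n-l}\Big)\le\frac sne^{-(s-1)(j-1)/n},\qquad w_{n,s}(j)-w_{n,s}(j+1)=\frac snw_{n-1,s-1}(j).\tag{A.1}$$
Together with $v_1=(s-qs_1)/n\ge\mathfrak c/N$, this gives (a).

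For a single scale $s'\in\{s_1,s\}$, Theorem 4.1 gives $J_d\le J_{n-s'}\le\frac{s'}{n-s'}\sum_jw_{n,s'}(j)y_j^2$. Part (b) follows from the triangle inequality in (4.1).

Deleting rank $i$ lowers all later ranks by one. For a single scale, the coefficients in (c) are therefore
$$w_{n-1,s}(j)-w_{n,s}(j)=\frac{s(n-sj)}{n(n-s)(s-1)}w_{n-1,s-1}(j),\qquad w_{n-1,s}(j-1)-w_{n,s}(j)=\frac s{n-s}w_{n,s}(j).$$
Their bounds follow from (A.1), after decreasing $c_0$.

Finally, $\|\mathsf E\|_F^2\le\sum_j\{n(v_j^-)^2+j(v_j^+)^2\}\le CN^{-2}$. We have $\mathsf F=\mathsf E^\top\mathsf E-\mathsf{DE}-\mathsf E^\top\mathsf D$, and $\mathsf E$ has zero diagonal. This gives (d). ■

Whenever $s\ge n^a$ for some $a>0$, we use the truncation rank $R=\lceil C_0NL\rceil=o(n)$. Here $C_0$ is a large constant, chosen in particular so that $\sum_{j>R}\bar v_j\le n^{-8}$.

**Lemma A.2 (Variance and Bias).** *Under the assumptions of Theorem 4.2, uniformly in $x$,*
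$$\frac cN\le\omega^2(x)\le\frac CN,\qquad\frac{cs}{n-d}\le\frac{\mathbb EJ_d(x)}{\omega^2(x)}-1\le\frac{Cs}{n-d}.$$
*Under (2.1), also $\mathbb EJ_d(x)^2\le CN^{-2}$, and all constants depend only on $M$ and $\mathfrak c$.*

*Proof.* The estimator is a U-statistic whose kernel $\psi$ is the estimator itself computed on $s$ observations. Let $\psi^{(j)}$ be its Hoeffding components and put $\mathcal V_j=\binom sj\operatorname{Var}\psi^{(j)}$. Then $\sum_j\mathcal V_j=\operatorname{Var}\psi\le C$. The variance $\omega_r^2$ at sample size $r$ satisfies
$$r\omega_r^2=s\sum_j\mathcal V_jp_j(r),\qquad p_j(r)=\prod_{l=1}^{j-1}\frac{s-l}{r-l}.$$
Hence $\omega^2\le C/N$. Conditioning on the covariates gives $\omega^2\ge c\|v\|^2\ge c/N$.

Put $m=n-d$. Since $\mathbb EJ_d=\frac md(\omega_m^2-\omega_n^2)$,
$$\mathbb EJ_d-\omega^2=\frac sd\sum_{j\ge2}\mathcal V_j\{p_j(m)-p_j(n)\}\ge\frac{s(s-1)\mathcal V_2}{(m-1)(n-1)}.\tag{A.2}$$
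For $d=1$, the braces equal $p_j(n)\frac{j-1}{n-j}\le2/(nN)$, so $\mathbb EJ_1-\omega^2\le CN^{-2}$. Theorem 4.1 and Lemma A.1(b) extend the upper bound to all $d$.

For the lower bound, let $\mathsf u_i$ be the $\varphi$-mass of the ball with center $x$ and radius $\|X_i-x\|$. These variables are independent and uniform. The coefficient of $\varepsilon_1$ in $\psi^{(2)}$ is
$$\big(\mathsf u_1-\mathbb 1(\mathsf u_2<\mathsf u_1)\big)\Big\{(1-\mathsf u_1)^{s-2}-q\frac{s_1(s_1-1)}{s(s-1)}(1-\mathsf u_1)^{s_1-2}\Big\}.$$
The braces are at least $\mathfrak c/2$ when $\mathsf u_1\le\mathfrak c/(2s)$. Conditioning on the covariates yields $\mathcal V_2\ge cs^2\int_0^{\mathfrak c/(2s)}u(1-u)\,du\ge c$. Now apply (A.2).

The second-moment bound follows from Lemma A.1(b) and Jensen's inequality. ■

## B Useful Results

We use four standard facts. In the first two, $u\ge1$.

**(F1) Bernstein's inequality.** Let $\xi_i$ be independent and centered, with $\mathbb E|\xi_i|^r\le r!A^2B^{r-2}$ for all integers $r\ge2$. Then $|\sum_ib_i\xi_i|\le C(A\|b\|\sqrt u+B\|b\|_\infty u)$ with probability at least $1-2e^{-u}$. For uniformly sub-Gaussian variables, the bound $C\|b\|\sqrt u$ suffices.

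**(F2) Hanson–Wright** (Rudelson and Vershynin, 2013). If $e$ has independent, centered, uniformly sub-Gaussian coordinates, then $|e^\top Qe-\mathbb Ee^\top Qe|\le Cu\|Q\|_F$ with probability at least $1-2e^{-u}$.

**(F3) Relative deviations** (Boucheron, Bousquet, and Lugosi, 2005, Theorem 5.1). Suppose a class of sets picks out at most $n^{Ck}$ subsets of any $2n$ points. With probability at least $1-n^{-4}$, every set $B$ in the class satisfies
$$\big|\#\{i:X_i\in B\}-n\varphi(B)\big|\le C\big(\sqrt{n\varphi(B)kL}+kL\big).$$

**(F4) Counting.** Open or closed balls pick out at most $(n+1)^{k+1}$ subsets of $n$ points. Hence (F3) applies to balls, annuli, and intersections of balls with level sets of a fixed function. An initial segment of a distance ordering is determined by its length, an open ball and a closed ball, so there are at most $n^{Ck}$ such segments. For fixed $k$, any $m$ points have $O(m^{2k})$ distance orderings, because the ordering is constant on each face of the arrangement of bisecting hyperplanes.

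**Lemma B.1 (Partial Sums).** *Under Assumption 1 there are deterministic numbers $m_{p,j}(x)$ with $|m_{p,j}(x)|\le Cj$ such that, with probability at least $1-n^{-2}$,*
$$\Big|\sum_{i\le j}Y_{(i)}^p-m_{p,j}(x)\Big|\le C(\sqrt{j\ell}+\ell),\qquad\ell=kL,\tag{B.1}$$
*for all $x\in\mathbb R^k$, $j\in[n]$ and $p\in\{1,2\}$. For a single $x$, (B.1) holds for all $j,p$ with $\ell=\log(j+N)$, with probability at least $1-N^{-2}$.*

*Proof.* Let $B_j$ be a closed ball centered at $x$ with mass $j/n$, where $B_n=\mathbb R^k$. The function $b_p(z)=\mathbb E[Y^p\mid X=z]$ is bounded. Set $m_{p,j}=n\int_{B_j}b_p\,d\varphi$.

The observations in $B_j$ form an initial segment of the ordering. The left side of (B.1) is therefore at most
$$\Big|\sum_{i\le j}\{Y_{(i)}^p-b_p(X_{(i)})\}\Big|+C\big|\#\{i:X_i\in B_j\}-j\big|+\Big|\sum_ib_p(X_i)\mathbb 1(X_i\in B_j)-m_{p,j}\Big|.$$
For the first term, condition on the covariates and apply (F1), with a union bound over initial segments. For the second, apply (F3). For the third, write $b_p+\sup|b_p|$ as an integral of indicators of level sets and apply (F3).

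For a single $x$, apply (F1) to all three terms with $u=C\log(j+N)$ and sum the failure probabilities over $j$. ■

**Lemma B.2 (Stability).** *Suppose $y,y'\in\mathbb R^n$ satisfy, for all $j$ and $p=1,2$,*
$$\Big|\sum_{i\le j}(y_i^p-y_i'^p)\Big|\le\eta(j+N),\qquad\sum_{i\le j}(y_i^2+y_i'^2)\le A(j+N).$$
*Then $\sum_j\bar v_jy_j^2\le C$ and $|J_1(y)-J_1(y')|\le C\eta/N$, where $C$ depends on $A$ and $\mathfrak c$.*

*Proof.* Suppose the partial sums of $z$ are bounded by $\eta(j+N)$. On any interval $I$ of indices, summation by parts gives
$$\Big|\sum_{j\in I}c_jz_j\Big|\le\eta\Big\{\sum_{j\in I}(j+N)|c_j-c_{j+1}|+2\max_{j\in I}(j+N)|c_j|\Big\}.\tag{B.2}$$
This proves the first claim, and hence $\|\mathsf Dy\|\le CN^{-1/2}$.

Take $z=y-y'$. Lemma A.1(c) and (B.2) give $|(\mathsf Ez)_i|\le C\eta\{n^{-1}+(1+i/N)\bar v_i\}$, so $\|\mathsf Ez\|\le C\eta N^{-1/2}$. By Cauchy–Schwarz, the partial sums of $y$ and $y'$ are at most $\sqrt A(j+N)$. Thus $\mathsf Ey$ and $\mathsf Ey'$ have Euclidean norm at most $CN^{-1/2}$ and entries at most $C/N$. Now
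$$\|\Delta(y)\|^2-\|\Delta(y')\|^2=\sum_jv_j^2(y_j^2-y_j'^2)+\langle\mathsf Ez,\mathsf Ey+\mathsf Ey'-2\mathsf Dy\rangle-2\sum_jc_jz_j,$$
where $c_j=v_j(\mathsf Ey')_j$. The first term is $O(\eta/N)$ by (B.2), and the second is $O(\eta/N)$ by Cauchy–Schwarz. For the third,
$$|c_j|\le\frac{C\bar v_j}{N},\qquad|c_j-c_{j+1}|\le\frac{C\bar v_j}{N^2}+\frac{C\bar v_j^2}{N}(|y_j'|+|y_{j+1}'|).$$
Since $(j+N)\bar v_j\le C$ and $\sum_j\bar v_j|y_j'|\le C$, (B.2) again gives $O(\eta/N)$. ■

## C Proofs for Results in Section 4

*Proof of Theorem 4.3.* The event in the first part of Lemma B.1 does not depend on the scales or on $d$. Suppose the sample lies in it, and let $J_1'(x)$ be computed from an independent copy of the sample.

If the copy also lies in the event and $kL\le N$, Lemma B.2 applies at every $x$ with $\eta=C\sqrt{kL/N}$. Average over the copy. Its exceptional event contributes at most $C/(nN)$, by Lemma A.2 and Cauchy–Schwarz. Hence
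$$|J_1(x)-\mathbb EJ_1(x)|\le\frac CN\sqrt{\frac{kL}{N}}.$$
Lemma A.2 gives $|\mathbb EJ_1(x)-\omega^2(x)|\le CN^{-2}$. Lemmas A.1(b) and B.2 give $J_{n-s}(x)\le C/N$, so Theorem 4.1 yields
$$0\le J_d(x)-J_1(x)\le\frac{Cs}{(n-d)N}.\tag{C.1}$$
Add the three bounds and divide by $\omega^2(x)\ge c/N$. ■

*Proof of Theorem 4.2.* First assume (2.1). The preceding argument, with the single-point part of Lemma B.1, bounds the relative error by $C\{\sqrt{\log N/N}+s/(n-d)\}$ with probability at least $1-N^{-2}$. This proves sufficiency under (2.1).

In general, truncate and conditionally recenter to write $\varepsilon=\varepsilon'+\varepsilon''$. Here $\varepsilon'$ is bounded and $\mathbb E[\varepsilon''^2\mid X]\le\eta$, with $\eta$ arbitrarily small. By Lemma A.1, removing $\varepsilon''$ changes $\sqrt{NJ_d}$ by at most $C\sqrt\eta$ in $L^2$ and changes $\sqrt N\omega$ by at most $C\sqrt\eta$. Sufficiency follows by letting $n\to\infty$ and then $\eta\to0$.

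The same decomposition and the second-moment bound in Lemma A.2 show that $J_d/\omega^2$ is uniformly integrable. Consistency therefore implies $\mathbb EJ_d/\omega^2\to1$. By Lemma A.2, this forces $s=o(n-d)$. ■

*Proof of Theorem 4.4.* By monotonicity it suffices to treat $d=1$. Let $Q$ be the leading $R\times R$ block of the matrix of $J_1(\cdot)$, and let $\beta$ be its vector of eigenvalues. By Lemma A.1(b), using this block changes $J_1(x)$ by $O_p(n^{-3})$ uniformly in $x$. Lemmas A.1 and A.2 give, for large $n$,
$$\operatorname{tr}Q\ge\omega^2-n^{-3},\qquad0\le\beta_l\le CN^{-2},\qquad\|\beta\|=\|Q\|_F\ge cN^{-3/2}.$$
Given the covariates, the centered quadratic form has the law of $\Xi=\sum_l\beta_l(\xi_l^2-1)$ with independent standard normal $\xi_l$.

Put $u=\frac12\log s$, and let $P'$ change the variance of $\xi_l$ to $1+\sqrt u\,\beta_l/\|\beta\|$. Then $\mathrm{KL}(P'\|P)\le u/4$. Under $P'$, the variable $\Xi$ has mean $\sqrt u\|\beta\|$ and variance $O\{(1+u/N)\|\beta\|^2\}=o(u\|\beta\|^2)$. Thus the event $B=\{\Xi\ge\sqrt u\|\beta\|/2\}$ eventually has $P'(B)\ge1/2$. The inequality $\mathrm{KL}(P'\|P)\ge P'(B)\log(1/P(B))-\log2$ gives $P(B)\ge s^{-1/4}/4$.

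Choose $\lceil\sqrt s\rceil$ points of the cube at mutual distances at least $cs^{-1/(2k)}$. By (F3), with probability tending to one, the $R$ nearest neighbors of each lie within distance $C(L/s)^{1/k}$. These neighbor sets are disjoint, so the corresponding events $B$ are conditionally independent. At least one occurs with probability tending to one, which proves the lower bound.

In the last assertion, sufficiency is Theorem 4.3. Theorem 4.2 shows that $s=o(n-d)$ is necessary. The lower bound then excludes any subsequence with $s\log n\ge cn$. ■

## D Proofs for Results in Section 5

Throughout, Assumptions 1 and 2 hold, $s\ge n^a$ and $L^2=o(N)$. Constants may depend on the law, $a$ and $\mathcal A$. Fix a compact neighborhood $\mathcal A^+\subset\mathcal O$ of $\mathcal A$.

### D.1 Geometry of the Weights

Let $\operatorname{rk}_i(x)$ be the rank of $X_i$ relative to $x$. Define
$$a_i(x)=\frac{v_{\operatorname{rk}_i(x)}\mathbb 1(\operatorname{rk}_i(x)\le R)}{(\sum_{j\le R}v_j^2)^{1/2}},\qquad h=s^{-1/k},\qquad\chi(x)=(\upsilon_kf(x))^{1/k}.$$
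Put $K(u)=g(\|u\|^k)$ and $\varrho_\pm(u)=\|K\pm K(\cdot-u)\|_{L^2}/\|K\|_{L^2}$.

Polar coordinates give $\|K\|_{L^2}^2=\upsilon_kI_2$ and $\lambda=\|\partial_1K\|_{L^2}^2/\|K\|_{L^2}^2$. The possible kernels are radial and lie in a compact subset of $H^1(\mathbb R^k)\setminus\{0\}$. A nonzero $L^2$ function cannot have periodic modulus, and $\varrho_\pm\to\sqrt2$ at infinity. Hence, uniformly in $(\rho,q)$,
$$\frac{\varrho_-(u)}{\|u\|}\to\sqrt\lambda\quad(u\to0),\qquad\varrho_-(u)\ge c\min(\|u\|,1),\qquad\varrho_+(u)\ge c.\tag{D.1}$$

**Lemma D.1 (Design).** *With probability tending to one, the following hold uniformly over $x,y\in\mathcal A^+$.*

*(a) $\|a(x)\|=1$, $\|a(x)\|_\infty\le CN^{-1/2}$ and $\sqrt N\sum_ia_i(x)^3=I_3/I_2^{3/2}+o(1)$.*

*(b) The $R$ nearest neighbors of $x$ lie within distance $ChL$. The map $a(\cdot)$ takes at most $N^C$ values within distance $h$ of $x$.*

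*(c) If $\|x-y\|\le h$, then*
$$\|a(x)-a(y)\|+\sqrt N\|a(x)-a(y)\|_\infty\le C\big(\|x-y\|/h+L/N\big).$$

*(d) If $\|x-y\|\le hL^3$, then $\|a(x)\pm a(y)\|=\varrho_\pm(\chi(x)(y-x)/h)+o(L^{-1/2})$.*

*Proof.* Put $\eta=\sqrt{L/N}+n^{-c}=o(L^{-1/2})$. Taking logarithms in (A.1) gives
$$Nv_j=g(j/N)+O(\eta e^{-cj/N}),\qquad j\le R.\tag{D.2}$$
Riemann sums give $N\sum_{j\le R}v_j^2=I_2+O(\eta)$ and (a).

Apply (F3) to the open and closed balls centered at $x$ that pass through $X_{(j)}$. Their common mass $p_j$ satisfies
$$|np_j-j|\le C(\sqrt{jL}+L).\tag{D.3}$$
Thus $\|X_{(j)}-x\|\le Ch(1+j/N)^{1/k}$ for $j\le R$. Within distance $h$ of $x$, the weights therefore involve at most $CNL^k$ observations. Part (b) follows from (F4).

For (c), suppose $j=\operatorname{rk}_i(x)\le\min(R,\operatorname{rk}_i(y))$. An observation $X_l$ can change its order relative to $X_i$ only if $\big|\|X_l-x\|-\|X_i-x\|\big|\le2\|x-y\|$. By (F3), this annulus contains at most $C\{(N+j)\|x-y\|/h+L\}$ observations. Lemma A.1(a) gives
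$$|v_{\operatorname{rk}_i(x)}-v_{\operatorname{rk}_i(y)}|\le C\bar v_j\{(1+j/N)\|x-y\|/h+L/N\}.$$
The same holds with $x$ and $y$ exchanged. Take maxima and sums of squares. Truncation adds only $O(n^{-7})$, so (c) follows.

For (d), fix $x$ and define
$$\tilde a_i(y)=(NI_2)^{-1/2}K(\chi(x)(X_i-y)/h).$$
If $\operatorname{rk}_i(y)=j\le R$, then (D.3) and Hölder continuity give $s\upsilon_kf(x)\|X_i-y\|^k=j/N+O(\eta(1+j/N))$. For larger ranks this quantity is at least $C_0L/2$, so $\tilde a_i(y)$ is negligible. With (D.2), we obtain $\|a(y)-\tilde a(y)\|\le C\eta$. This includes the case $y=x$.

The variable $Z=\|\tilde a(x)\pm\tilde a(y)\|^2$ is a sum of i.i.d. terms in $[0,C/N]$. A change of variables gives $\mathbb EZ=\varrho_\pm^2(\chi(x)(y-x)/h)+O(n^{-c})$. By (F1), $|\sqrt Z-\sqrt{\mathbb EZ}|\le C\sqrt{L/N}$ simultaneously on a grid of pairs $(x,y)$ with any fixed polynomial mesh. Since $K$ is Lipschitz and $\chi$ is Hölder, a sufficiently fine mesh extends this to all pairs. ■

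### D.2 Reduction to a Self-Normalized Sum

Put $e_i=\varepsilon_i/\sigma(X_i)$ and $\gamma_i=\gamma(X_i)$. Suppressing $x$, define
$$S=\sum_ia_ie_i,\qquad V=\sum_ia_i^2e_i^2,\qquad\kappa=\sum_i\gamma_ia_i^3,\qquad\varsigma=\sigma(X_{(1)})\Big(\sum_{j\le R}v_j^2\Big)^{1/2}.$$
Note that $|\kappa|\le CN^{-1/2}$ and $\varsigma\asymp N^{-1/2}$.

**Lemma D.2 (Reduction).** *If $sL=o(n-d)$, then uniformly on $\mathcal A^+$ we have $S=O_p(\sqrt L)$, $V=1+O_p(\sqrt{L/N})$ and*
$$\frac{\hat\mu-\mathbb E\hat\mu}{\varsigma}=S+O_p(n^{-c}),\qquad\frac{J_d}{\varsigma^2}=V+o_p(L^{-1}),\qquad\hat\kappa=\kappa+o_p(L^{-3/2}).$$

*Proof.* We apply (F1) and (F2) conditionally on the covariates, with $u=CL$ and a union bound over the $O(n^{2k})$ orderings. This gives the claims about $S$ and $V$. With Hölder continuity of $\sigma$, it also gives $\sum_jv_j\varepsilon_{(j)}=\varsigma\{S+O_p(n^{-c})\}$.

*Numerator.* The rest of $\hat\mu-\mathbb E\hat\mu$ consists of centered U-statistics of orders $s'\in\{s_1,s\}$. Each kernel is the value of $\mu$ at the nearest neighbor minus $\mu(x)$. Such a U-statistic is an average, over permutations, of means over $\lfloor n/s'\rfloor$ disjoint blocks (Hoeffding, 1963). By Jensen's inequality and symmetrization, its expected supremum is at most twice that of a Rademacher average over one set of blocks.

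A covering argument shows that, with probability $1-O(1/n)$, every block has a point within $C(L/s)^{1/k}$ of every $x\in\mathcal A^+$. The expected maximum of all absolute kernel values is therefore $O(n^{-c})$. For a fixed ordering, the vector of kernel values ranges over a line segment, so only its two endpoints matter. The sub-Gaussian maximal inequality over $O(n^{2k})$ vectors bounds the expected supremum by $Cn^{-c}\sqrt{L/N}$. This proves the first expansion.

*Variance.* Write $Y_{(j)}=\mu(x)+\sigma(X_{(1)})e_j'+r_j$, where $e_j'=e_{(j)}\mathbb 1(j\le R)$. Since $\max_i|e_i|=O_p(\sqrt L)$, we have $\sum_j\bar v_jr_j^2=O_p(n^{-c})$. Thus $NJ_1(r)=O_p(n^{-c})$ by Lemma A.1(b). Lemma A.1(d) and (F2) give
$$|e'^\top\mathsf Fe'|+\|\mathsf Ee'\|^2=O_p(L/N^2).$$
It follows that $J_1/\varsigma^2=V+O_p(L/N+n^{-c})=V+o_p(1/L)$. Equation (C.1) extends this to $J_d$.

*Skewness.* The same bounds give $\Delta/\varsigma=p+r'$, where $p_i=a_ie_i$ and $\|r'\|=o_p(L^{-1/2})$.

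Truncate the $e_i$ at $C\sqrt L$. With probability tending to one this changes none of them, and it changes their third and fourth moments by $O(n^{-2})$. The centered truncated cubes satisfy (F1) with $A=C$ and $B=C\sqrt L$. The fourth powers satisfy it with $A=C$ and $B=CL$. Hence
$$\sum_ip_i^3=\kappa+O_p\big(\sqrt L/N+(L/N)^{3/2}\big)=\kappa+o_p(L^{-3/2}),\qquad\|p\|_4^4=O_p(1/N).$$
Moreover,
$$\Big|\sum_i(p_i+r_i')^3-\sum_ip_i^3\Big|\le C\big(\|p\|_4^2\|r'\|+\|r'\|^3\big)=o_p(L^{-3/2}).$$
Finally, $\|p+r'\|^3=1+o_p(L^{-1/2})$ and $\kappa=o(1/L)$. This proves the last expansion. ■

### D.3 The Extreme-Value Limit

Condition on any sequence of designs satisfying Lemma D.1, and let $t^2\asymp L$. For $b\in\mathcal B=\{\pm a(x):x\in\mathcal A^+\}$, define
$$H(b)=\sum_i\Big\{b_ie_i-\frac t2b_i^2(e_i^2-1)+\frac{t^2}3\gamma_ib_i^3\Big\}.$$
The second term linearizes the studentization, and the third is the skewness correction.

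**Lemma D.3 (Change of Measure).** *Let $b^0,\dots,b^p\in\mathcal B$ and $\zeta_1,\dots,\zeta_p\in\mathbb R$. Put $\zeta_0=1-\sum_{l\ge1}\zeta_l$ and*
$$b=\sum_{l\ge0}\zeta_lb^l,\qquad G=\sum_{l\ge0}\zeta_lH(b^l),\qquad\varpi=\sum_{l\ge1}|\zeta_l|\,\|b^l-b^0\|.$$
*Suppose $\varpi\le A$ and $\sum_{l\ge1}|\zeta_l|\,\|b^l-b^0\|_\infty\le AN^{-1/2}$. For fixed $A$, the following hold uniformly.*

*(a) For every real $z$,*
$$P(G>t+z/t)\le C\bar\Phi(t)\exp\Big\{-z+\frac{t^2}2\big(\max(\|b\|^2,\tfrac12)-1\big)+o(t\varpi)\Big\}.$$

*(b) If also $t\varpi\le A$, $|z|\le A$ and $\zeta_0\in[1/2,2]$, then $T_l=t(H(b^l)-t)-z$ satisfies*
$$\mathbb E\big[e^{\sum_{l\ge1}\zeta_lT_l};\,T_0>0\big]=(1+o(1))\,\bar\Phi(t)\,e^{-z}\,\zeta_0^{-1}e^{t^2(\|b\|^2-1)/2}.$$

*Proof.* Define
$$c_i^{(r)}=\sum_{l\ge0}\zeta_l(b_i^l)^r,\qquad\bar b_i=|b_i^0|+\sum_{l\ge1}|\zeta_l||b_i^l-b_i^0|.$$
Then $|b_i|\le\bar b_i\le CN^{-1/2}$, $\|\bar b\|\le C$ and $|c_i^{(2)}|\le CN^{-1/2}\bar b_i$.

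The random summands of $G$ are $\xi_i=b_ie_i-\frac t2c_i^{(2)}(e_i^2-1)$. They satisfy $|\xi_i|\le C\bar b_i(1+e_i^2)$, and $t\bar b_i\to0$ uniformly. A third-order expansion of their cumulant generating functions gives
$$\log\mathbb Ee^{tG}=\frac{t^2}2\|b\|^2+t^3\sum_i\gamma_i\Big(\frac{b_i^3}6-\frac{b_ic_i^{(2)}}2+\frac{c_i^{(3)}}3\Big)+O(t^4/N).$$
By Cauchy–Schwarz, each of the vectors $(b_i^3)$, $(b_ic_i^{(2)})$ and $(c_i^{(3)})$ is within $CN^{-1/2}\varpi$ of $((b_i^0)^3)$ in $\ell^1$. Since $\frac16-\frac12+\frac13=0$ and $t^2=o(\sqrt N)$,
$$\log\mathbb Ee^{tG}=t^2\|b\|^2/2+o(1+t\varpi).\tag{D.4}$$

Let $\tilde P$ have density proportional to $e^{tG}$. Under $\tilde P$ the $e_i$ remain independent and have bounded sixth moments. Expanding the density coordinate by coordinate gives
$$\tilde{\mathbb E}H(b^0)=t\langle b,b^0\rangle+O(t^2/\sqrt N),\qquad\widetilde{\operatorname{Var}}\,H(b^0)=1+o(1),\qquad\widetilde{\operatorname{Var}}\,G=\|b\|^2+o(1).$$
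For both sums, the third absolute central moments of the summands total $O(N^{-1/2})$. By the Berry–Esseen theorem, the distribution function of $H(b^0)$ is within $O(N^{-1/2})=o(1/t)$ of the matching normal one. The same holds for $G$ if $\|b\|\ge1/2$.

For (a), use
$$P(G>u)=\mathbb E[e^{tG}]\,e^{-tu}\,\tilde{\mathbb E}[e^{-t(G-u)};G>u]$$
with $u=t+z/t$. The last integrand has total variation two as a function of $G$. Its expectation is therefore at most $C/t$ if $\|b\|\ge1/2$. Otherwise bound it by one; the maximum in the exponent absorbs the missing factor $t$. Now apply (D.4).

For (b), we have $tG=t^2+z+\sum_{l\ge0}\zeta_lT_l$. The left side thus equals
$$e^{-t^2-z}\,\mathbb E[e^{tG}]\,\tilde{\mathbb E}[e^{-\zeta_0T_0};T_0>0].$$
Here $\langle b,b^0\rangle=1-\frac12\sum_{l\ge1}\zeta_l\|b^l-b^0\|^2$. We use (b) only when $\max_l\|b^l-b^0\|=o(1)$, and we include this condition in its hypotheses. Then $t\langle b,b^0\rangle=t+o(t\varpi)=t+o(1)$. The normal approximation shows that the last expectation is $(1+o(1))/(\zeta_0t\sqrt{2\pi})$. Apply (D.4). ■

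**Proposition D.4 (Limit of the Maximum).** *Let $z$ be continuous on $\mathcal A^+$. Let $t$ be the largest solution of (5.1) with $\varphi(\mathcal A)$ in place of $\hat\varphi(\mathcal A)$. Define*
$$Z_\pm(x)=t\{H(\pm a(x))-t\}\mp z(x),\qquad\mathsf M=\sup_{x\in\mathcal A,\,\pm}Z_\pm(x).$$
*For every real $u$,*
$$P(\mathsf M\le u)\to(1-\alpha)^{e^{-u}\,\mathbb E[\cosh z(X)\mid X\in\mathcal A]}.$$

*Proof.* We have $t^2\sim2\log s$ and $st^k\bar\Phi(t)\asymp1$. Passing to subsequences, assume that $(\rho,q)$ converges. Call $(x,\pm)$ an exceedance if $Z_\pm(x)>u$. Lemma D.3(b) with $p=0$ gives, uniformly in $x$,
$$P(Z_\pm(x)>u)=(1+o(1))\bar\Phi(t)e^{-u\mp z(x)}.\tag{D.5}$$
Next apply Lemma D.3(a) with $\zeta_0=\zeta_1=1/2$, so that $\|b\|^2=1-\varpi^2$. For two signed points with weight vectors $b^0,b^1$, this gives
$$P(\text{both are exceedances})\le C\bar\Phi(t)\exp(-ct^2\|b^1-b^0\|^2).\tag{D.6}$$

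*Step 1: Independent blocks.* Fix $\delta\in(0,1)$. Let $\mathsf M_\delta$ be the maximum of $Z_\pm$ over the points of the grid $(\delta h/t)\mathbb Z^k$ in $\mathcal A$. By (D.5), adding or removing $o(st^k)$ grid points changes $P(\mathsf M_\delta\le u)$ by $o(1)$.

Tile space by cubes of side $hL^2$. Keep those contained in $\mathcal A$, and remove from each a boundary layer of width $ChL$. Since $\partial\mathcal A$ has volume zero, this discards $o(st^k)$ grid points. By Lemma D.1(b), different trimmed cubes involve disjoint sets of errors.

Let $\nu_B$ count the exceedances in a trimmed cube $B$, and put $p_B=P(\nu_B>0)$. Each cube has polylogarithmically many grid points, so $\max_Bp_B\to0$. Also $\sum_Bp_B=O(1)$. Therefore
$$P(\mathsf M_\delta\le u)=\exp\Big(-\sum_Bp_B\Big)+o(1),\qquad p_B=\sum_{x\in B,\,\pm}P(Z_\pm(x)>u)\,\mathbb E[\nu_B^{-1}\mid Z_\pm(x)>u].\tag{D.7}$$

*Step 2: Cluster sizes.* Consider a grid point $x$ at distance at least $h$ from the boundary of its trimmed cube. The other points contribute $o(1)$ to (D.7). Fix $m_1,\dots,m_p\in\mathbb Z^k$, put $m_0=0$, and set
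$$x_l=x+\delta hm_l/t,\qquad u_l=r(x)m_l,\qquad r(x)=\delta\sqrt\lambda\,\chi(x).$$
Lemma D.1(d) and (D.1) give $t\|a(x_l)-a(x_{l'})\|=\|u_l-u_{l'}\|+o(1)$. In particular, these weight vectors are within $o(1)$ of each other. For $b^l=\pm a(x_l)$ with a common sign, polarization yields
$$t^2(\|b\|^2-1)=\Big\|\sum_{l\ge1}\zeta_lu_l\Big\|^2-\sum_{l\ge1}\zeta_l\|u_l\|^2+o(1).$$
Lemma D.3(b) now identifies the limiting conditional moment generating function near zero. Along any convergent sequence of points $x$, given $Z_\pm(x)>u$,
$$(Z_\pm(x_l)-u)_l\rightsquigarrow\big(\mathcal E+\langle\mathcal Z,u_l\rangle-\|u_l\|^2/2\big)_l,$$
where $\mathcal E$ is standard exponential and $\mathcal Z$ is an independent standard normal vector in $\mathbb R^k$.

By (D.1), (D.5) and (D.6), an exceedance of the same sign at offset $m$ has conditional probability at most $C(e^{-c\delta^2\|m\|^2}+e^{-ct^2})$. For the opposite sign, the bound is $Ce^{-ct^2}$. The expected number of exceedances outside a large fixed set of same-sign offsets is thus arbitrarily small. Consequently, uniformly in $x$,
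$$\mathbb E[\nu_B^{-1}\mid Z_\pm(x)>u]=\vartheta(r(x))+o(1),\qquad\vartheta(r)=\mathbb E\frac1{\#\{w\in r\mathbb Z^k:\|w-\mathcal Z\|<\mathcal R\}},$$
where $\mathcal R^2=2\mathcal E+\|\mathcal Z\|^2$. The function $\vartheta$ is continuous by bounded convergence. Riemann summation in (D.7) gives
$$\sum_Bp_B=2st^k\bar\Phi(t)e^{-u}\int_{\mathcal A}\cosh(z(x))\,\delta^{-k}\vartheta(r(x))\,dx+o(1).\tag{D.8}$$

The ball in the definition of $\vartheta$ contains the origin, so $r^k$ times its lattice count is at least $c\mathcal R^k$. Moreover, $\mathcal R^2$ is chi-squared with $k+2$ degrees of freedom. Dominated convergence gives
$$r^{-k}\vartheta(r)\to\upsilon_k^{-1}\mathbb E\mathcal R^{-k}=\frac{2^{-k/2}}{\upsilon_k\Gamma(1+k/2)}\qquad(r\to0).$$
By (5.1), letting $n\to\infty$ and then $\delta\to0$ in (D.8) yields $-\log(1-\alpha)\,e^{-u}\,\mathbb E[\cosh z(X)\mid X\in\mathcal A]$.

*Step 3: Removing the grid.* Put $\Lambda_j=2^j/\delta$, and let $j_*$ be the first index with $\Lambda_{j_*}\ge N/(tL)$. Then $\Lambda_{j_*}\ge cN^{1/4}$. For $y\in\mathcal A$ and $j\le j_*$, let $y_j$ be a nearest point of $(h/(t\Lambda_j))\mathbb Z^k$. Set $y_{j_*+1}=y$.

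Suppose $Z_\pm(y)>u+5\sqrt\delta$ but $Z_\pm(y_0)\le u$, and write $H_j=H(\pm a(y_j))$. For large $n$ we have $|z(y)-z(y_0)|\le\sqrt\delta$, and $\sum_j\Lambda_j^{-1/2}<4\sqrt\delta$. Hence there is a first $j\le j_*$ with
$$t(H_{j+1}-t)>u\pm z(y_0)+\sum_{l\le j}\Lambda_l^{-1/2}.$$
At this index, $t(H_{j+1}-t)>-C$ and $t(H_{j+1}-H_j)>\Lambda_j^{-1/2}$. Therefore
$$H_{j+1}+\Lambda_j(H_{j+1}-H_j)>t+(\Lambda_j^{1/2}-C)/t.\tag{D.9}$$

The left side is of the form $G$ in Lemma D.3, with $\zeta_1=-\Lambda_j$. Since $L/N\le2/(t\Lambda_j)$, Lemma D.1(c) verifies the hypotheses with a constant independent of $\delta$ and $j$. It also gives $t\varpi\le C$ and
$$\|b\|^2=1+(\Lambda_j+\Lambda_j^2)\|a(y_{j+1})-a(y_j)\|^2\le1+C/t^2.$$
By Lemma D.3(a), the event (D.9) has probability at most $C\bar\Phi(t)e^{-\sqrt{\Lambda_j}}$.

There are at most $Cst^k\Lambda_j^k$ pairs of weight vectors at level $j<j_*$. At level $j_*$, Lemma D.1(b) adds a factor $N^C$. The total probability is at most
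$$C\sum_{j\ge0}\Lambda_j^ke^{-\sqrt{\Lambda_j}}+o(1),$$
and the sum tends to zero with $\delta$. Only $o(st^k)$ of the possible points $y_0$ lie outside $\mathcal A$. Thus
$$\lim_{\delta\to0}\limsup_{n\to\infty}P(\mathsf M>u+5\sqrt\delta,\ \mathsf M_\delta\le u)=0.$$
Combine this with $\mathsf M_\delta\le\mathsf M$, Steps 1 and 2, and continuity of the limit in $u$. ■

### D.4 Coverage

The next lemma is a uniform version of the bias expansion in Demirkaya et al. (2024, Theorem 1).

**Lemma D.5 (Bias).** *If $f,\mu\in C^4(\mathcal O)$, there is a bounded function $B$ such that, uniformly on $\mathcal A^+$,*
$$\mathbb E\tilde\mu_s(x)-\mu(x)=B(x)s^{-2/k}+O(s^{-4/k}+s^{-1-2/k}).$$

*Proof.* Let $\Xi(p)$ be the integral of $\mu-\mu(x)$ with respect to $\varphi$ over a ball centered at $x$ with mass $p$. For small radius $r$, Taylor expansion and symmetry give
$$p=\upsilon_kf(x)r^k(1+O(r^2)),\qquad\Xi(p)=B_1(x)r^{k+2}+O(r^{k+4}).$$
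Since $\Xi$ is bounded, $\Xi(p)=B_2(x)p^{1+2/k}+O(p^{1+4/k})$ on all of $[0,1]$, with $B_1,B_2$ bounded. The bias equals $s(s-1)\int_0^1(1-p)^{s-2}\Xi(p)\,dp$. Conclude with the beta integral
$$s(s-1)\int_0^1(1-p)^{s-2}p^{1+b}\,dp=\Gamma(2+b)s^{-b}(1+O(1/s)).\qquad■$$

*Proof of Theorem 5.1.* Proposition D.4 holds along every sequence of designs satisfying Lemma D.1, so it also holds unconditionally. Since $\hat\varphi(\mathcal A)\to_p\varphi(\mathcal A)$, equation (5.1) gives $\hat t=t+o_p(1/t)$.

Put $T=(\hat\mu-\mathbb E\hat\mu)/\hat\omega$. By Lemma D.2, uniformly on $\mathcal A$,
$$T=\frac S{\sqrt V}+o_p(1/t),\qquad\hat t^{\,2}\hat\kappa=t^2\kappa+o_p(1/t),\qquad t^2(V-1)^2+t^3|\kappa||V-1|=O_p(L^2/N)=o_p(1).$$
Expanding $\sqrt V$ therefore gives, uniformly,
$$t\sqrt V\Big\{\pm\Big(T+\frac{t^2\kappa}3-\frac zt\Big)-t\Big\}=Z_\pm+o_p(1).$$
Hence $t\{\sup_{\mathcal A}|T+t^2\kappa/3-z/t|-t\}$ has the continuous limit law of Proposition D.4. Taking $z=0$ proves part 1.

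If $L^3=o(N)$, then $t^2\kappa=o(1/t)$, which proves the first claim of part 2. For the second claim, pass to a subsequence along which $\theta_n\to\theta$. Lemma D.1(a) and continuity of $\gamma$ give $t^3\kappa/3\to\theta\gamma$ uniformly. Take $z=\theta\gamma$.

A bias of order $o((NL)^{-1/2})$ changes $T$ by $o_p(1/t)$ and leaves these limits unchanged. For TDNN the leading terms in Lemma D.5 cancel, so the bias is $O(s^{-4/k}+s^{-1-2/k})$. Under (5.2) this is $o((NL)^{-1/2})$, which proves part 3. ■

*Proof of Theorem 5.2.* The oracle score is
$$\Psi=\tau(X)+\Big(\frac W{\pi(X)}-\frac{1-W}{1-\pi(X)}\Big)\varepsilon.$$
The pair $(X,\Psi)$ satisfies Assumptions 1 and 2, with regression function $\tau$ and variance $\sigma^2/\{\pi(1-\pi)\}$. Theorem 5.1 applies to it. It remains to show that the expansions of Lemma D.2 survive on $\mathcal A$ when $\hat\Psi$ replaces $\Psi$, with the oracle centering.

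Given the treatment indicators, each training arm is an i.i.d. sample with density proportional to $f\pi$ or $f(1-\pi)$. Its size is of order $n$ with probability tending to one. Apply Lemmas D.2 and D.5 at the first-stage scale to each arm and to the regression of $W$ on $X$. All first-stage errors are then $O_p(r_n)$ uniformly on $\mathcal A^+$, where $r_n=n^{-2/(k+4)}\sqrt L$.

Fix a fold, and condition on its training data and on all covariates. For observations in the fold with $X_i\in\mathcal A^+$, the differences $\hat\Psi_i-\Psi_i$ are independent and bounded by $O_p(r_n)(1+|\varepsilon_i|)$. Their conditional means are
$$(\hat\mu_1-\mu_1)\Big(1-\frac\pi{\hat\pi}\Big)-(\hat\mu_0-\mu_0)\Big(1-\frac{1-\pi}{1-\hat\pi}\Big)=O_p(r_n^2).$$
All other observations have rank greater than $R$ for every $x\in\mathcal A$. Their score errors are $O_p(n\sqrt L)$ by clipping, so they are negligible.

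By (F1) and (F4), applied fold by fold, the estimator changes by $O_p(r_n^2+r_n\sqrt{L/N})$ uniformly on $\mathcal A$. Condition (5.2) implies $N\le n^{8/(k+8)}$ eventually, so this change is $O_p(n^{-c}N^{-1/2})$.

By Lemma A.1(b), both $\sqrt{J_d}$ and the vector $\Delta$, in Euclidean norm, change by $O_p(r_n\sqrt{L/N})=O_p(n^{-c}N^{-1/2})$. All three expansions of Lemma D.2 are therefore preserved, and the proof of Theorem 5.1 applies. ■
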